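# The smallest singular value inclusion disc for rectangular tensors with given row and column sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which numbers are singular values of a complex rectangular tensor of order at least three with prescribed positive absolute row and column sums. They fill a closed disc. Its radius is attained by an explicit nonnegative staircase tensor, and for real tensors the H-singular values fill its real diameter. The radius is the limit of decreasing upper bounds, each obtained from the previous one in a linear number of operations. We also find the sharp radius for partially symmetric tensors. Two companion problems are NP-hard in every fixed order at least three: testing membership in the tightest set determined by the sums in Sang's $S$-type theorem, and approximating, within any given factor, the best lower bound that row and column sums give for the largest singular value of a nonnegative tensor.

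**Keywords:** rectangular tensor; singular value; inclusion set; rearrangement; NP-hardness

**AMS Subject Classification:** 15A18; 15A42; 15A69; 68Q17.

## 1 Introduction

Let $p,q\ge1$, $m,n\ge2$, $l=p+q$ and $k=l-1$. We assume $l\ge3$ unless stated otherwise. A rectangular tensor $\mathcal A\in\mathbb C^{[p,q;m,n]}$ has entries $a_{i_1\cdots i_pj_1\cdots j_q}$, with the first $p$ indices in $\{1,\dots,m\}$ and the last $q$ in $N=\{1,\dots,n\}$. The real and the nonnegative tensors form the subsets $\mathbb R^{[p,q;m,n]}$ and $\mathbb R_+^{[p,q;m,n]}$.

For $\alpha=(i_2,\dots,i_p,j_2,\dots,j_q)$ we abbreviate
$$a_{ij\alpha}=a_{ii_2\cdots i_pjj_2\cdots j_q},\qquad \pi_\alpha(x,y)=x_{i_2}\cdots x_{i_p}y_{j_2}\cdots y_{j_q}.$$
Following Chang, Qi and Zhou [3], $\lambda\in\mathbb C$ is a *singular value* of $\mathcal A$ if some nonzero $x\in\mathbb C^m$ and nonzero $y\in\mathbb C^n$ satisfy
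$$\lambda x_i^k=\sum_{j,\alpha}a_{ij\alpha}\pi_\alpha(x,y)\,y_j,\qquad 
\lambda y_j^k=\sum_{i,\alpha}a_{ij\alpha}\pi_\alpha(x,y)\,x_i \tag{1}$$
for all $i$ and $j$. It is an *H-singular value* if $\lambda,x,y$ can be taken real. We write $\sigma(\mathcal A)$ for the set of singular values and $\lambda_0(\mathcal A)$ for their largest modulus. The tensor is *partially symmetric* if it is symmetric in its first $p$ indices and in its last $q$ indices. Such tensors occur in elasticity and in quantum entanglement [3].

The row and column sums of $\mathcal A$ are
$$R_i=\sum_{j,\alpha}|a_{ij\alpha}|,\qquad C_j=\sum_{i,\alpha}|a_{ij\alpha}|.$$
Let $\mu$ and $\nu$ be the least and the greatest of these $m+n$ numbers. The basic estimate is due to Yang and Yang.

**Theorem 1** ([13, Theorem 4]). *If $\mathcal A\in\mathbb R_+^{[p,q;m,n]}$, then $\mu\le\lambda_0(\mathcal A)\le\nu$.*

Later bounds and inclusion sets use individual entries or partial sums as well [8, 9, 14, 15, 16]. Suppose that $m=n$, and split $N$ into nonempty parts $S$ and $\bar S$. Let $r_j$ be the contribution to $R_j$ of the entries whose other $l-1$ indices all lie in the part not containing $j$. Define $c_j$ from $C_j$ in the same way. We call $(R_j,C_j,r_j,c_j)_{j\in N}$ the *$S$-data* of $\mathcal A$. Sang tightened the set of [8] as follows.

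**Theorem 2** ([9, Theorem 3]). *If $\mathcal A\in\mathbb R^{[p,q;n,n]}$, then $\sigma(\mathcal A)\subseteq\Psi^S(\mathcal A)$. Here $\Psi^S(\mathcal A)$ consists of the $z\in\mathbb C$ such that, for some $i$ and $j$ in different parts,*
$$(|z|-R_j+r_j)|z|\le r_j\max\{R_i,C_i\}\quad\text{or}\quad(|z|-C_j+c_j)|z|\le c_j\max\{R_i,C_i\}.$$

Neither theorem uses the fact that the $R_i$ and the $C_j$ add up the same entries. This fact is a real constraint: a heavy row cannot lie entirely in the heaviest column if that column is too light to hold it. We therefore ask which numbers are singular values of some tensor with given row and column sums. To our knowledge this question has not been considered.

Theorem 3 answers it for complex tensors with positive sums, and gives the smallest disc for real ones. Theorem 4 compares the radius with earlier bounds, and Theorem 5 treats partially symmetric tensors. Theorems 6 and 7 show that the corresponding questions for the $S$-data and for the lower bound are NP-hard.

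The question is in the spirit of minimal Geršgorin sets [7], where the moduli of all off-diagonal entries are given. Rearrangements have been used to maximize spectral radii under other constraints, for bipartite graphs in [2] and for square tensors in [1]. Our difficulty is that (1) is not variational without partial symmetry. We overcome it by Lemma 3, a discrete comparison principle reminiscent of Talenti's theorem for elliptic equations [10].

## 2 Main results

Let $B(\mathcal A)$ be the $m\times n$ matrix with entries $b_{ij}=\sum_\alpha|a_{ij\alpha}|$. It has the same row and column sums as $\mathcal A$. Inequalities between vectors and powers $x^{[k]}$ are taken coordinatewise, and $x^\downarrow$ is the nonincreasing rearrangement of $x$.

Relabelling the coordinates of $x$, or those of $y$, does not change $\sigma(\mathcal A)$. Up to Theorem 5 we therefore fix
$$R_1\ge\dots\ge R_m>0,\qquad C_1\ge\dots\ge C_n>0,\qquad \sum_iR_i=\sum_jC_j .$$
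Put $\hat R_s=R_1+\dots+R_s$ and $\hat C_t=C_1+\dots+C_t$, with $\hat R_0=\hat C_0=0$. The *staircase matrix* $W=(w_{ij})$ is given by
$$w_{ij}=\text{the length of }[\hat R_{i-1},\hat R_i]\cap[\hat C_{j-1},\hat C_j].$$
This is the north-west corner solution of the transportation problem. It has row sums $R$, column sums $C$, and at most $m+n-1$ nonzero entries.

A nonnegative $m\times n$ matrix is *dominated* by $(R,C)$ if, for all $s$ and $t$, any $s$ rows have total at most $\hat R_s$ and any $t$ columns have total at most $\hat C_t$. Every nonnegative matrix with sums $(R,C)$ is dominated by $(R,C)$. The pair $(R,C)$ is *nondegenerate* if both vectors are strictly decreasing and $\hat R_s\ne\hat C_t$ for $1\le s<m$, $1\le t<n$.

The first two lemmas are standard. They are instances of Thompson's contraction argument [11] and of the optimality of the north-west corner rule [5].

**Lemma 1.** *Let $B$ be a nonnegative matrix whose row and column sums are all at least $\mu>0$. The map*
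$$F_B(x,y)=\big((By)^{[1/k]},(B^Tx)^{[1/k]}\big)$$
*is a contraction with ratio $1/k$ on positive vectors, for the metric $\max_h|\log(z_h/z'_h)|$. It has a unique positive fixed point, whose coordinates are at least $\mu^{1/(k-1)}$.*

**Proof.** The map preserves order and is homogeneous of degree $1/k$. So $z\le cz'$ implies $F_B(z)\le c^{1/k}F_B(z')$, which gives the contraction. The metric is complete. The least coordinate $\varepsilon$ of the fixed point satisfies $\varepsilon^k\ge\mu\varepsilon$. ∎

Let $(u,v)$ be the positive solution of
$$u^{[k]}=Wv,\qquad v^{[k]}=W^Tu, \tag{2}$$
and define
$$\rho=\rho(R,C)=u_1^{\,p-1}v_1^{\,q-1}.$$

**Lemma 2.**

(a) *If $B$ is dominated by $(R,C)$ and $\xi,y\ge0$, then $\xi^TBy\le(\xi^\downarrow)^TWy^\downarrow$.*

(b) *If $y>0$ and $h$ is nonincreasing, then $\sum_jw_{ij}y_jh_j\big/\sum_jw_{ij}y_j$ is nonincreasing in $i$. The same holds for $W^T$.*

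(c) *The vectors $u$ and $v$ are nonincreasing. They are strictly decreasing if $R$ and $C$ are.*

**Proof.** (a) Let $I_s$ index $s$ largest coordinates of $\xi$, and let $J_t$ index $t$ largest coordinates of $y$. Write $B(I,J)=\sum_{i\in I,j\in J}b_{ij}$. With $\xi^\downarrow_{m+1}=y^\downarrow_{n+1}=0$,
$$\xi^TBy=\sum_{s,t}(\xi_s^\downarrow-\xi_{s+1}^\downarrow)(y_t^\downarrow-y_{t+1}^\downarrow)B(I_s,J_t).$$
Now use $B(I_s,J_t)\le\min\{\hat R_s,\hat C_t\}=\sum_{i\le s,j\le t}w_{ij}$.

(b) If $i<i'$ and $w_{ij},w_{i'j'}>0$, then $j\le j'$. So every value of $h$ averaged in row $i$ is at least every value averaged in row $i'$.

(c) Let $y$ be positive and nonincreasing. By (b), $(Wy)_i$ is $R_i$ times a positive nonincreasing function of $i$. The same holds for $W^T$. Iterating $F_W$ from constant vectors shows that $u$ and $v$ are nonincreasing. The strict statement follows by applying the same observation to (2). ∎

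The next lemma is the main step.

**Lemma 3.** *Let $B$ be dominated by $(R,C)$, and let $x,y\ge0$ satisfy*
$$x^{[k]}\le By,\qquad y^{[k]}\le B^Tx. \tag{3}$$
*Then $\max_ix_i\le u_1$ and $\max_jy_j\le v_1$. If $(R,C)$ is nondegenerate, $B$ has sums $(R,C)$, and one of these two bounds is attained, then $x=u$, $y=v$ and $B=W$.*

**Proof.** Put
$$G=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad z=\begin{pmatrix}x^\downarrow\\y^\downarrow\end{pmatrix},\qquad z^*=\begin{pmatrix}u\\v\end{pmatrix},\qquad D=\operatorname{diag}(z^*).$$
Let $\mathcal K$ be the closed convex cone of vectors $(\xi,\eta)\in\mathbb R^m\times\mathbb R^n$ with $\xi$ and $\eta$ nonnegative and nonincreasing.

*Step 1: rearrangement.* Let $\zeta=(\xi,\eta)\in\mathcal K$. Permute $\xi$ into a vector $\xi'$ ordered like $x$. By (3) and Lemma 2(a),
$$\xi^T(x^\downarrow)^{[k]}=\xi'^Tx^{[k]}\le\xi'^TBy\le\xi^TWy^\downarrow .$$
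Adding the corresponding inequality for $\eta$ gives
$$\zeta^T(z^{[k]}-Gz)\le0\qquad\text{for all }\zeta\in\mathcal K. \tag{4}$$

*Step 2: the test vector.* By (2), the matrix $P=D^{-k}GD$ is row stochastic. It maps $\mathcal K$ into $\mathcal K$ by Lemma 2(b), and so does $D$ by Lemma 2(c). The linearization of (2) at $z^*$ is the symmetric matrix
$$L=kD^{k-1}-G=D^k(kI-P)D^{-1}.$$
Let $f$ be the coordinate vector at the position of $u_1$, or at the position of $v_1$. Then $D^{-k}f$ is a positive multiple of $f$, so it lies in $\mathcal K$. Since $k>1$,
$$\zeta:=L^{-1}f=D\sum_{s\ge0}k^{-s-1}P^sD^{-k}f\in\mathcal K. \tag{5}$$

*Step 3: convexity.* The function $t\mapsto t^k$ is strictly convex on $[0,\infty)$. Hence
$$z^{[k]}=(z^*)^{[k]}+kD^{k-1}(z-z^*)+\delta,$$
where $\delta\ge0$, and $\delta=0$ only if $z=z^*$. Since $(z^*)^{[k]}=Gz^*$, we get $z^{[k]}-Gz=L(z-z^*)+\delta$. Insert (5) in (4) and use the symmetry of $L$:
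$$f^T(z-z^*)+\zeta^T\delta\le0. \tag{6}$$
The two choices of $f$ give $x_1^\downarrow\le u_1$ and $y_1^\downarrow\le v_1$.

*Step 4: equality.* Assume the additional hypotheses. Rows $s$ and $s+1$ of $W$ both meet the column whose interval contains $\hat R_s$ in its interior. So the bipartite graph of $W$ is connected, $P$ is irreducible, and $\zeta>0$ in (5). Then (6) forces $z=z^*$.

Let $I_s$ and $J_t$ index the $s$ largest coordinates of $x$ and the $t$ largest coordinates of $y$. With $v_{n+1}=0$,
$$\sum_{i\le s}u_i^k=\sum_{i\in I_s}x_i^k\le\sum_t(v_t-v_{t+1})B(I_s,J_t)\le\sum_t(v_t-v_{t+1})\min\{\hat R_s,\hat C_t\}=\sum_{i\le s}u_i^k .$$
All the differences $v_t-v_{t+1}$ are positive, so $B(I_s,J_t)=\min\{\hat R_s,\hat C_t\}$ for all $s,t$. Taking $t=n$ gives $I_s=\{1,\dots,s\}$, because $R$ is strictly decreasing. Similarly $J_t=\{1,\dots,t\}$. Thus $x=u$, $y=v$ and $B=W$. ∎

The lemma cannot be strengthened to $x^\downarrow\le u$. For $R=C=(2,1)$ we have $u_2=1$, whereas the fixed point of any positive $B$ with these sums has all coordinates greater than $1$.

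Let $\mathbf 1$ be the multi-index $(1,\dots,1)$. The *staircase tensor* $\mathcal W$ has entries $a_{ij\mathbf 1}=w_{ij}$, and all its other entries are zero.

**Theorem 3.** *Let $l\ge3$.*

(a) *If $\mathcal A\in\mathbb C^{[p,q;m,n]}$ and $B(\mathcal A)$ is dominated by $(R,C)$, then every $\lambda\in\sigma(\mathcal A)$ satisfies $|\lambda|\le\rho(R,C)$.*

(b) *The singular values of the complex tensors with sums $(R,C)$ fill exactly the disc $\{z\in\mathbb C:|z|\le\rho(R,C)\}$. The H-singular values of the real tensors with these sums fill exactly $[-\rho,\rho]$. Moreover, $\lambda_0(\mathcal W)=\rho$.*

(c) *Let $(R,C)$ be nondegenerate. If $\mathcal A$ has sums $(R,C)$ and a singular value of modulus $\rho$, then the moduli of its entries are the entries of $\mathcal W$.*

**Proof.** (a) Let $(\lambda,x,y)$ solve (1) with $\lambda\ne0$. Put $X=\max|x_i|$ and $Y=\max|y_j|$. The system (1) is unchanged when $x$ and $y$ are multiplied by the same positive number. Under this scaling $X^{p-1}Y^{q-1}$ has degree $l-2\ge1$. We may therefore assume that
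$$X^{p-1}Y^{q-1}=|\lambda|.$$
Then $|\pi_\alpha(x,y)|\le|\lambda|$ for every $\alpha$. Taking moduli in (1) shows that $|x|$ and $|y|$ satisfy (3) with $B=B(\mathcal A)$. Lemma 3 gives $X\le u_1$ and $Y\le v_1$, so $|\lambda|\le\rho$.

(b) Write $\lambda=t\omega\rho$ with $0\le t\le1$ and $|\omega|=1$, taking $\omega=\pm1$ if $\lambda$ is real. Choose a multi-index $\beta\ne\mathbf 1$, and put
$$\gamma=\frac{\pi_\beta(u,v)}{\rho}>0,\qquad\theta=\frac{t+\gamma}{1+\gamma}\in(0,1].$$
Let $a_{ij\mathbf 1}=\omega\theta w_{ij}$ and $a_{ij\beta}=-\omega(1-\theta)w_{ij}$, with all other entries zero. Then $B(\mathcal A)=W$ and
$$\sum_\alpha a_{ij\alpha}\pi_\alpha(u,v)=\omega\rho\big(\theta-(1-\theta)\gamma\big)w_{ij}=\lambda w_{ij}.$$
By (2), $(\lambda,u,v)$ solves (1). The tensor is real when $\lambda$ is real, and it equals $\mathcal W$ when $\lambda=\rho$. Together with (a), this proves (b).

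(c) Normalize as in (a). Since $|\lambda|=\rho$, we have $X=u_1$ if $p\ge2$, and $Y=v_1$ if $q\ge2$. By Lemma 3, $|x|=u$, $|y|=v$ and $B(\mathcal A)=W$. Therefore
$$\rho u_i^k\le\sum_{j,\alpha}|a_{ij\alpha}|\pi_\alpha(u,v)v_j\le\rho\sum_jw_{ij}v_j=\rho u_i^k .$$
By Lemma 2(c), $\pi_\alpha(u,v)<\rho$ for $\alpha\ne\mathbf 1$. Hence $a_{ij\alpha}=0$ for these $\alpha$, and $|a_{ij\mathbf 1}|=w_{ij}$. ∎

**Remark 1.** Part (a) also covers nonzero tensors with some zero sums. If $\lambda\ne0$, then $R_i=0$ forces $x_i=0$, and $C_j=0$ forces $y_j=0$. Deleting these indices leaves a tensor that has the singular value $\lambda$ and whose matrix is dominated by the nonzero sums. The proof of (a) remains valid if $m$ or $n$ drops to $1$.

We now compare $\rho$ with the upper bound of Theorem 1 and with the bound $R_1^{p/l}C_1^{q/l}$. The latter comes from the Collatz–Wielandt formula [3, 4] at constant vectors $x$ and $y$. Put
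$$\bar u=(R_1^kC_1)^{1/(k^2-1)},\qquad\bar v=(R_1C_1^k)^{1/(k^2-1)}.$$
Let $u^{(0)}$ and $v^{(0)}$ be the constant vectors with these values, and define
$$(u^{(s+1)},v^{(s+1)})=F_W(u^{(s)},v^{(s)}),\qquad\rho_s=(u_1^{(s)})^{p-1}(v_1^{(s)})^{q-1}.$$

**Theorem 4.** *Let $l\ge3$. For every $s\ge0$,*
$$\rho\le\rho_{s+1}\le\rho_s\le\rho_0=R_1^{p/l}C_1^{q/l}\le\nu,\qquad\rho_s\le\rho\,(\nu/\mu)^{k^{-s}}.$$
*Moreover, $\rho=\rho_0$ if and only if there are indices $a,b$ with $R_a=R_1$, $C_b=C_1$ and $aR_1=bC_1$.*

**Proof.** The value of $\rho_0$ follows from $k^2-1=l(l-2)$ and $k(p-1)+q-1=p(l-2)$, together with the same identity with $p$ and $q$ exchanged.

We have $\bar u^k=R_1\bar v$ and $\bar v^k=C_1\bar u$. So the first step of the iteration increases no coordinate. Since $F_W$ preserves order, the iterates decrease to $(u,v)$.

As $\bar u,\bar v\le\nu^{1/(k-1)}$, Lemma 1 bounds the distance from the $s$th iterate to $(u,v)$ by $k^{-s}(k-1)^{-1}\log(\nu/\mu)$. Multiplying by $p+q-2=k-1$ gives the error bound.

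Suppose that $\rho=\rho_0$. Then at least one of $I=\{i:u_i=\bar u\}$ and $J=\{j:v_j=\bar v\}$ is nonempty. For $i\in I$,
$$R_1\bar v=u_i^k=\sum_jw_{ij}v_j\le R_i\bar v .$$
So $R_i=R_1$, and row $i$ of $W$ is supported in $J$. Likewise each column in $J$ has sum $C_1$ and is supported in $I$. Hence $|I|R_1=|J|C_1>0$, and we take $a=|I|$ and $b=|J|$.

Conversely, given such $a$ and $b$, the leading $a\times b$ block of $W$ is a direct summand with row sums $R_1$ and column sums $C_1$. Uniqueness in Lemma 1, applied to this block, gives $u_1=\bar u$ and $v_1=\bar v$. ∎

**Remark 2.** Once the sums are sorted, each step takes $O(m+n)$ arithmetic operations and $k$th roots. Every $\rho_s$ is a valid inclusion radius.

For partially symmetric tensors the same staircase matrix is extremal, and the proof is simpler. Let $\|W\|_{l/q}$ be the operator norm induced by the vector $l/q$-norm. By duality,
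$$\|W\|_{l/q}=\max\{\xi^TW\eta:\ \xi,\eta\ge0,\ \|\xi\|_{l/p}=\|\eta\|_{l/q}=1\}. \tag{7}$$

**Theorem 5.** *Let $l\ge2$. The largest modulus of a singular value of a partially symmetric tensor with sums $(R,C)$ is $\|W\|_{l/q}$. It is attained by the nonnegative tensor with $a_{i\cdots ij\cdots j}=w_{ij}$ and all other entries zero.*

**Proof.** Multiply the equations in (1) by $x_i$ and $y_j$ respectively, take moduli and sum. This gives
$$|\lambda|\max\{\|x\|_l^l,\|y\|_l^l\}\le\sum|a_{i_1\cdots i_pj_1\cdots j_q}|\,|x_{i_1}\cdots x_{i_p}|\,|y_{j_1}\cdots y_{j_q}|.$$
Apply the arithmetic–geometric mean inequality to each of the two products. By partial symmetry, the right side is at most $\sum_{i,j}b_{ij}|x_i|^p|y_j|^q$. By Lemma 2(a) and (7), this is at most $\|W\|_{l/q}\|x\|_l^p\|y\|_l^q$. Hence $|\lambda|\le\|W\|_{l/q}$.

Let $(\xi,\eta)$ attain (7). The equality case of Hölder's inequality gives
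$$W\eta=\|W\|_{l/q}\,\xi^{[q/p]},\qquad W^T\xi=\|W\|_{l/q}\,\eta^{[p/q]}.$$
So $x=\xi^{[1/p]}$, $y=\eta^{[1/q]}$ and $\lambda=\|W\|_{l/q}$ solve (1) for the stated tensor. ∎

When $p=q$, this radius is the largest singular value of the matrix $W$. For real matrices it is the sharp form of Schur's bound $\sqrt{R_1C_1}$.

We turn to the $S$-data. For $\mathcal A\in\mathbb R^{[p,q;n,n]}$, let $\Sigma^S(\mathcal A)$ be the union of $\sigma(\mathcal A')$ over all $\mathcal A'\in\mathbb R^{[p,q;n,n]}$ with the same $S$-data as $\mathcal A$. This is the tightest inclusion set that depends only on those data.

Both hardness proofs use the NP-complete problem SUBSET SUM [6]: given positive integers $d_1,\dots,d_s$ with total $E$, and an integer $T$ with $0<T<E$, decide whether some of the $d_i$ add up to $T$. We may assume that
$$d_i<T<E<2T\qquad\text{for all }i. \tag{8}$$
To arrange this, append the number $E+1$ to the list and add it to the target.

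**Theorem 6.** *Fix $p,q$ with $l\ge3$. Given $S$ and a tensor $\mathcal A\in\mathbb R_+^{[p,q;n,n]}$ with integer entries written in binary, it is NP-hard to decide whether $\nu\in\Sigma^S(\mathcal A)$.*

**Proof.** Take an instance satisfying (8). Let $S=\{1,\dots,s\}$ and $\bar S=\{g,h\}$, where $g=s+1$ and $h=s+2=n$. For integers $0\le e_i\le d_i$ with $\sum e_i=T$, define a symmetric matrix $B_e$ by
$$b_{ii}=T-d_i,\qquad b_{ig}=b_{gi}=e_i,\qquad b_{ih}=b_{hi}=d_i-e_i\qquad(i\in S),$$
with zeros elsewhere. Let $\mathcal A_e$ have $a_{ij\beta}=b_{ij}$ for $\beta=(g,\dots,g)$, and zeros elsewhere. Its $S$-data do not depend on $e$:
$$R_i=C_i=T\ \ (i\ne h),\qquad R_h=C_h=E-T<T,$$
$$r_i=c_i=d_i\ \ (i\in S),\qquad r_i=c_i=0\ \ (i\in\bar S).$$
Choose one such $e$ greedily and put $\mathcal A=\mathcal A_e$. Then $\nu=T$.

Suppose that $\sum_{i\in Q}d_i=T$ for some $Q\subseteq S$. Let $e'_i=d_i$ on $Q$ and $e'_i=0$ elsewhere. Let $x=y$ be the indicator vector of $Q\cup\{g\}$. Then $(T,x,y)$ solves (1) for $\mathcal A_{e'}$, so $T\in\Sigma^S(\mathcal A)$.

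Conversely, let $(T,x,y)$ solve (1) for a tensor $\mathcal A'$ with these data, and now write $(b_{ij})=B(\mathcal A')$. For $i\in S$ we have $b_{ig}+b_{ih}\ge r_i=d_i$, while columns $g$ and $h$ have total $E$. So $b_{ig}+b_{ih}=d_i$, and the matrix vanishes on $\bar S\times\bar S$. Similarly $b_{gi}+b_{hi}=d_i$.

Scale $(x,y)$ so that its largest coordinate has modulus $1$. Put $I=\{i:|x_i|=1\}$ and $J=\{j:|y_j|=1\}$. For $i\in I$,
$$T\le\sum_jb_{ij}|y_j|\le R_i\le T.$$
Hence $h\notin I$, and the rows in $I$ are supported in $J$. Likewise $h\notin J$, and the columns in $J$ are supported in $I$. In particular, both sets are nonempty.

If $i\in I\cap S$, then $b_{ih}=0$, so $b_{ig}=d_i>0$ and $g\in J$. If $I\cap S$ is empty, then $g\in I$. The properties just established are invariant under transposing the matrix and exchanging $I$ and $J$, so we may assume $g\in J$. Column $g$ is then supported in $I\cap S$, and
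$$T=C_g=\sum_{i\in I\cap S}d_i.\qquad∎$$

Thus, unless P = NP, every inclusion set that depends only on the $S$-data and has a polynomial-time membership test is larger than necessary for some tensors.

The lower bound of Theorem 1 is hard to make sharp even without the $S$-data. Let $\tau(R,C)$ be the infimum of $\lambda_0(\mathcal A)$ over nonnegative tensors with positive sums $(R,C)$, which now need not be sorted.

**Theorem 7.** *Fix $p,q$ with $l\ge3$. Given positive integer vectors $R,C$ with equal totals and an integer $K\ge1$, all in binary, it is NP-hard to compute a number in $[\tau(R,C)/K,\ \tau(R,C)]$. This holds even for $m=n$ and for each fixed $K$.*

**Proof.** We use the following fact [12, Theorems 2.3 and 5.3]. If a nonnegative square tensor $\mathcal T$ of order $l$ satisfies $\mathcal Tz^{k}\ge cz^{[k]}$ for some $z>0$, then it has a real eigenvalue at least $c$.

Let $\mathcal A\ge0$ have positive sums, and let $(x,y)$ be the positive fixed point of $F_{B(\mathcal A)}$. The right sides of (1) define a nonnegative square tensor of dimension $m+n$. The fact applies to it with $z=(x,y)$ and $c=(\min x_i)^{p-1}(\min y_j)^{q-1}$. For a nonzero eigenvalue, (1) shows that if one half of the eigenvector vanishes then so does the other. The eigenvalue is therefore a singular value, and
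$$\lambda_0(\mathcal A)\ge(\min_ix_i)^{p-1}(\min_jy_j)^{q-1}. \tag{9}$$

Take an instance satisfying (8), so that $s\ge2$. Put $m=n=s+1$, $H=(2nKE)^{k^4}$, and
$$R=(d_1,\dots,d_s,\ sH+T-E),\qquad C=(T,H,\dots,H).$$
These numbers have polynomial length, and $R_n\ge H$.

*Case I: $\sum_{i\in Q}d_i=T$ for some $Q$.* Choose a nonnegative matrix $B$ with sums $(R,C)$ and $b_{i1}=d_i$ for $i\in Q$. The rows in $Q$ and column $1$ form a direct summand. Fix $i_0\in Q$. Let $\beta$ consist of $p-1$ copies of $i_0$ followed by $q-1$ ones. Put $a_{ij\beta}=b_{ij}$, with zeros elsewhere.

If $(\lambda,x,y)$ solves (1) with $\lambda\ne0$, then $\pi_\beta(x,y)\ne0$. So the largest of the numbers $|y_1|$ and $|x_i|$, $i\in Q$, is positive. The equation of that coordinate gives $|\lambda|\le T$. Hence $\tau\le T$.

*Case II: no such $Q$ exists.* Let $\mathcal A\ge0$ have sums $(R,C)$, and let $(x,y)$ be as in (9). By Lemma 1, all coordinates are at least $1$. Hence $x_n\ge H^{1/k}$, and $y_j\ge H^{1/k}$ for $j\ge2$.

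Either $b_{n1}\ge1/n$, or some $i\le s$ has both $b_{i1}\ge1/n$ and $d_i-b_{i1}\ge1/n$. Otherwise the integer $T=\sum_ib_{i1}$ would differ from a subset sum by less than $1$. In both situations some $i$ satisfies
$$b_{i1}\ge1/n,\qquad x_i^k\ge H^{1/k}/n .$$
It follows that
$$y_1\ge(x_i/n)^{1/k}\ge n^{-1/k-1/k^2}H^{1/k^3}\ge H^{1/k^3}/n .$$
Every row sum is at least $1$, so $(\min x_i)^k\ge\min y_j$. All coordinates are therefore at least $H^{1/k^4}/n=2KE$. By (9), $\tau\ge2KE$.

A number in $[\tau/K,\tau]$ is at most $T$ in Case I and exceeds $T$ in Case II. ∎

We close with two examples.

**Example 1.** The tensor in [9, Example 1] has $p=q=2$ and $m=n=3$. Its sorted sums are $R=(35,12,11)$ and $C=(26,26,6)$, so
$$W=\begin{pmatrix}26&9&0\\0&12&0\\0&5&6\end{pmatrix}.$$
Solving (2) numerically gives $u/u_1\approx(1,\,0.6855,\,0.6084)$ and $v/v_1\approx(1,\,0.9203,\,0.5197)$. The equations for $u_1$ and $v_1$ give $\rho^2=26(26+9v_2/v_1)$. The resulting radii are as follows.

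| Bound | Radius |
|---|---|
| Theorem 1 | 35 |
| The set of [8], with $S=\{3\}$ | 33.255 |
| Theorem 2, with $S=\{3\}$ | 31.869 |
| $\rho_0$ | 30.166 |
| Theorem 3 | 29.856 |

The last value cannot be lowered without information beyond $R$ and $C$.

**Example 2.** The gain can be arbitrarily large. Let $t$ be a positive integer and $m=n=t^l+1$. Put $a_{11\mathbf 1}=1$ and $a_{1j\mathbf 1}=t^{-k}$ for $j\ge2$, with zeros elsewhere. Then $R_1=1+t$, and $r_1=0$ for every $S$. So every $\Psi^S(\mathcal A)$ contains the disc of radius $1+t$, and $\rho_0=(1+t)^{p/l}$. After the zero rows are deleted, (2) gives $v_j=v_1/t$ for $j\ge2$, $u_1^k=2v_1$ and $v_1^k=u_1$. Thus $\rho=2^{p/l}$ for every $t$.

Since $\Psi^S$ uses more data, it can also be the smaller set. Take $m=n=3$, $S=\{1\}$, and $a_{1j\beta}=a_{j1\beta}=1$ for $j=2,3$ and $\beta=(2,\dots,2)$, with zeros elsewhere. Then $\Psi^S(\mathcal A)$ has radius $\sqrt2$, while $\rho=2$. The intersection of the two sets is an inclusion set that needs no sums beyond those in Theorem 2.

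## 3 Conclusion

In order at least three, the singular values compatible with given positive row and column sums of a complex rectangular tensor form the disc of radius $\rho(R,C)$. The staircase tensor attains this radius, so no smaller disc is valid for real tensors, and $\rho(R,C)$ is the sharp form of the upper bound of Yang and Yang. Under partial symmetry the sharp radius is $\|W\|_{l/q}$.

Unless P = NP, the same cannot be done efficiently for the lower bound or for the $S$-data. In each fixed order at least three, the best lower bound from row and column sums is NP-hard to approximate within any given factor, and membership in the tightest set determined by the $S$-data is NP-hard to decide.
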